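# A short proof of existence and convergence for stochastic differential variational inequalities under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and convergence theorem of Guan, Nguyen and Peng for stochastic differential variational inequalities with Lipschitz data, a bounded coupling matrix and a uniform $P$-function on a product set. One random constant, which controls the solution of the variational inequality, is assumed to be integrable, and to have an exponential moment for the exponential rates. The published statements omit these conditions and fail without them, while the published proofs use stronger ones. A single Gronwall estimate covers the sample average and time-stepping approximations and gives convergence of the whole family. For $P_0$-functions we show that the published local existence theorem is false, and we prove it under added uniformity and convexity hypotheses.

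**Mathematics Subject Classification (2020).** 90C33, 90C15, 65L20

**Keywords.** Stochastic differential variational inequality, $P$-function, $P_0$-function, sample average approximation, time-stepping method

## 1. Introduction

A differential variational inequality couples a differential equation to an equilibrium condition. Such systems appear in Aubin and Cellina [1], and their general theory is due to Pang and Stewart [12]. When the equilibrium depends on a random parameter and enters the dynamics through an expectation, one obtains a stochastic differential variational inequality (SDVI).

Let $\xi$ be a random vector with values in $\Xi$, let $Q=[0,T]\times\mathbb R^n$, and let $K\subseteq\mathbb R^m$ be nonempty, closed and convex. The data are $f:Q\to\mathbb R^n$, $B:Q\times\Xi\to\mathbb R^{n\times m}$, $G:Q\times\Xi\to\mathbb R^m$ and $F:\Xi\times K\to\mathbb R^m$. Guan, Nguyen and Peng [9] studied the problem

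$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\,[B(t,x(t),\xi)\,y(t,\xi)],\\
y(t,\xi)\in \mathrm{SOL}(K,\,G(t,x(t),\xi)+F(\xi,\cdot))\quad\text{for a.e. }\xi,\\
x(0)=x_0,
\end{cases}\tag{1.1}
$$

where $\mathrm{SOL}(C,H)=\{y\in C:(u-y)^TH(y)\ge0\text{ for all }u\in C\}$. The closest earlier work falls into three groups.

(i) Chen and Wang [5] treat regularized time-stepping for deterministic problems. Luo, Wang and Zhao [11] treat the linear complementarity case of (1.1).

(ii) For a related model, Chen and Shen [4] prove existence, uniqueness, and uniform and exponential convergence of the sample average approximation. Chen, Guo, Guo and Wang [2] allow history dependence and prove sample average convergence on a compact state set. Chen, Guo and Lee [3] obtain first-order error bounds for an Euler scheme for two-stage linear complementarity systems. Both [2] and [3] assume strong monotonicity and a globally Lipschitz integrand, neither of which need hold in (1.1).

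(iii) The main result of [9] is existence and convergence when $F$ is a uniform $P$-function, stated there in four parts as Theorems 3.4, 4.3, 4.4 and 4.6. Its proof uses a sensitivity theorem, two a priori bounds, epi-convergence, the Arzelà–Ascoli and Alaoglu theorems, and a uniform large deviation theorem. In Theorems 4.3 and 4.6, a subsequential limit is identified as a solution only under an extra hypothesis of strong convergence.

We prove all four conclusions in (iii) without these tools, subsequences or the extra hypothesis. The key is inequality (3.2), which compares values at three points with a constant that depends on only one of them. We place that point on the exact trajectory. The approximate trajectories then need no preliminary bounds, and one estimate handles both approximations.

Our hypotheses are (A1)–(A3) below and integrability of a random constant $\kappa$, with an exponential moment for the exponential rates. Remark 3.3 shows that this is less than the proofs in [9] use. Example 3.4 shows that the printed statements need such a correction. The separate $P_0$ result [9, Theorem 3.7] is also false as printed. We prove it only under uniformity and convexity hypotheses, neither of which can be omitted.

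Several ingredients are known. The reduction to an ordinary differential equation and the conclusion of Lemma 3.1 are in [12, Section 5.1] and [8, Section 3.5], and the truncation argument goes back to [10]. The finite net argument is standard [13, Chapter 7]. Measuring errors along the exact solution is familiar from numerical analysis and from mean-field limits [14]. The simplification comes from combining these ideas through (3.2).

Section 2 lists the classical facts that we use. Section 3 treats existence and Section 4 treats convergence. The proof of the main result consists of Lemma 3.1, Theorem 3.2 and Section 4.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For $p=(t,x)$ put $|p|=|t|+|x|$, and let $p_0=(0,x_0)$. For a function of time put $\|u\|=\sup_{0<t\le T}|u(t)|$. Let $\mathcal Y$ consist of the functions $y(t,\xi)$ that are integrable in each variable when the other is fixed.

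**Definition 2.1.** A *weak solution* of (1.1) is a pair $(x,y)$, with $x$ absolutely continuous, $x(0)=x_0$ and $y\in\mathcal Y$, that satisfies the first two lines of (1.1) for a.e. $t$. It is *classical* if $x\in C^1$ and these lines hold for every $t$.

We use the following textbook facts.

* **Projection and Brouwer's theorem.** The projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $y\in\mathrm{SOL}(C,H)$ if and only if $y=P_C(y-H(y))$. Hence $\mathrm{SOL}(C,H)\neq\emptyset$ if $C$ is also compact and $H$ is continuous.
* **Picard–Lindelöf.** An initial value problem whose right side is locally Lipschitz on $Q$ and has linear growth has a unique solution on $[0,T]$.
* **Gronwall.** If $w\ge0$ is bounded and measurable and $w(t)\le a+b\int_0^tw$ with $a,b\ge0$, then $w(t)\le ae^{bt}$.
* **Strong law and Chernoff's bound.** Averages $\bar Z_v$ of $v$ independent copies of an integrable random vector $Z$ converge a.s. to $\mathbb EZ$. If $\mathbb Ee^{\tau|Z|}<\infty$ for some $\tau>0$, then $\mathbb P\{|\bar Z_v-\mathbb EZ|\ge\varepsilon\}$ decays exponentially in $v$ for each $\varepsilon>0$.

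As in [9], $K=\prod_{\vartheta=1}^NK^\vartheta$ is a product of closed convex sets, and $y_\vartheta$ denotes the corresponding block of $y$. Put
$$K_R=\{y\in K:|y_\vartheta|\le R\text{ for all }\vartheta\}.$$
A solution $y$ on $K_R$ with $|y|<R$ is also a solution on $K$, since $y+s(u-y)\in K_R$ for $u\in K$ and small $s>0$.

Let $C$ be $K$ or $K_R$, and let $y\in\mathrm{SOL}(C,q+H)$ and $y'\in\mathrm{SOL}(C,q'+H)$. Test the two inequalities with the vectors obtained by exchanging the $\vartheta$-th blocks of $y$ and $y'$, and add. This gives

$$
(y_\vartheta-y'_\vartheta)^T\big(H_\vartheta(y)-H_\vartheta(y')\big)\le|y-y'|\,|q-q'|\qquad\text{for every }\vartheta.\tag{2.1}
$$

## 3. Existence of solutions

All data are measurable in $\xi$. After deleting a null set, we may suppose that each hypothesis in force holds for every $\xi$.

**(A1)** $F(\xi,\cdot)$ is continuous and is a uniform $P$-function: there is a measurable $\eta(\xi)>0$ such that
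$$\max_\vartheta\,(y_\vartheta-y'_\vartheta)^T\big(F_\vartheta(\xi,y)-F_\vartheta(\xi,y')\big)\ge\eta(\xi)|y-y'|^2\qquad(y,y'\in K).$$

**(A2)** $G(\cdot,\xi)$ is Lipschitz on $Q$ with constant $L_G>0$.

**(A3)** $f$ and $B(\cdot,\xi)$ are Lipschitz on $Q$ with constants $L_f,L_B>0$, and $|B|\le B_s$.

Write $\Phi(p,\xi)=\mathrm{SOL}(K,G(p,\xi)+F(\xi,\cdot))$. This is the zero set in $K$ of
$$\Psi(p,y,\xi)=y-P_K\big(y-G(p,\xi)-F(\xi,y)\big).$$
When $F(\xi,\cdot)$ is continuous, $\Phi(p,\xi)$ meets a compact set $C\subseteq K$ exactly when $|\Psi(p,\cdot,\xi)|$ has infimum zero on a countable dense subset of $C$. Hence $\Phi(p,\cdot)$ is measurable.

**Lemma 3.1.** *Assume (A1) and fix $\xi$. For each $q\in\mathbb R^m$ the set $\mathrm{SOL}(K,q+F(\xi,\cdot))$ is a single point, which is Lipschitz in $q$ with constant $1/\eta(\xi)$.*

*Proof.* Put $H=F(\xi,\cdot)$. By (2.1) and (A1), solutions on $K$, or on $K_R$, satisfy $|y-y'|\le|q-q'|/\eta$. Only existence remains.

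Take $a\in K$ and $R>|a|+|q+H(a)|/\eta$. Brouwer's theorem gives $y\in\mathrm{SOL}(K_R,q+H)$. The point $a$ solves the problem on $K_R$ with $q'=-H(a)$, so $|y-a|\le|q+H(a)|/\eta$. Thus $|y|<R$, and $y$ is a solution on $K$. □

Under (A1)–(A3) we may therefore write $\Phi(p,\xi)=\{\bar y(p,\xi)\}$, with $\bar y$ measurable in $\xi$. Define
$$\kappa(\xi)=|\bar y(p_0,\xi)|+\frac{L_G}{\eta(\xi)},\qquad c(p)=B_s+L_B(1+|p-p_0|).$$
With $\xi$ suppressed, Lemma 3.1 gives

$$
|\bar y(p')-\bar y(p)|\le\kappa|p'-p|,\qquad|\bar y(p)|\le\kappa\,(1+|p-p_0|).\tag{3.1}
$$

Since $B(p')\bar y(p'')-B(p)\bar y(p)=B(p')[\bar y(p'')-\bar y(p)]+[B(p')-B(p)]\bar y(p)$, we obtain

$$
|B(p')\bar y(p'')-B(p)\bar y(p)|\le c(p)\,\kappa\,\max\{|p'-p|,\,|p''-p|\}\qquad(p,p',p''\in Q).\tag{3.2}
$$

**Theorem 3.2.** *Assume (A1)–(A3) and $\mathbb E\kappa<\infty$. Then (1.1) has a classical solution $(x^*,y^*)$ on $[0,T]$. It is the only weak solution, up to null sets in the $y$ component.*

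*Proof.* Put $\Gamma(p)=\mathbb E[B(p,\xi)\bar y(p,\xi)]$. By (3.1), $\Gamma$ is finite and has linear growth. By (3.2), it is locally Lipschitz. Hence

$$
\dot x=f(t,x)+\Gamma(t,x),\qquad x(0)=x_0,\tag{3.3}
$$

has a unique solution $x^*$, which is $C^1$ on $[0,T]$. The function $y^*(t,\xi)=\bar y(t,x^*(t),\xi)$ lies in $\mathcal Y$ by (3.1), so $(x^*,y^*)$ is a classical solution. In any weak solution, Lemma 3.1 forces $y(t,\xi)=\bar y(t,x(t),\xi)$ a.e., so $x$ solves (3.3). □

**Remark 3.3.** The $P$-function theorems of [9] assume (A1)–(A3), Lipschitz continuity of $F(\xi,\cdot)$, and a contraction condition involving a constant $h_F>0$. That constant is introduced by $\eta\le h_F$, but the proof of [9, Lemma 3.3] uses $\eta\ge h_F$.

With the latter reading, and more generally whenever $\mathbb E[1/\eta]<\infty$, the condition $\mathbb E\kappa<\infty$ is *necessary* for a solution to exist. Indeed, at any time $t$ where the inclusion in (1.1) holds,
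$$|\bar y(p_0,\xi)|\le|y(t,\xi)|+L_G\,|(t,x(t))-p_0|/\eta(\xi)\quad\text{a.s.}$$
So with this reading Theorem 3.2 covers every case in which the conclusion of [9, Theorem 3.4] holds. The convergence proofs in [9] also use inequality (4.6) of that paper, which then makes $\kappa$ bounded. We need only moments of $\kappa$, and neither the Lipschitz condition on $F$ nor the contraction condition.

**Example 3.4.** Let $\xi$ be uniform on $(0,1)$, and take $n=m=T=1$, $x_0=0$ and $B=1$. The following data satisfy the printed conditions of [9, Lemma 3.3], with $\gamma=h_\gamma=h_\sigma=h_F=1$ in its notation.

(a) Let $K=[0,1]$, $F=\xi^2y$, $G=-x$ and $f=x$. For $0\le x\le1$ we have $\bar y=\min\{1,x/\xi^2\}$, and (3.3) becomes $\dot x=2\sqrt x$. Both $0$ and $t^2$ are solutions.

(b) Let $K=\mathbb R$, $F=y-1/\xi$ and $f=G=0$. Then $\bar y=1/\xi$ is not integrable, and there is no solution.

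(c) Replace $1/\xi$ in (b) by $\xi^{-1/2}$. Now $\mathbb E\kappa<\infty$ and $\Gamma=2$. The average of $v$ samples of $\bar y$ is at least $3$ with probability at least $\mathbb P\{\xi^{-1/2}\ge3v\}=1/(9v^2)$. So the exponential rates fail.

We now turn to $P_0$-functions. The rest of this section is not needed in Section 4. In place of (A1), we assume the standard $P_0$ condition and a condition at the initial point.

**(A0)** $F(\xi,\cdot)$ is continuous, and for all $y\ne y'$ in $K$ there is a $\vartheta$ with $y_\vartheta\ne y'_\vartheta$ and $(y_\vartheta-y'_\vartheta)^T(F_\vartheta(\xi,y)-F_\vartheta(\xi,y'))\ge0$.

**(A4)** There are $\varepsilon>0$ and an integrable $r:\Xi\to(0,\infty)$ such that $\Phi(p_0,\xi)$ contains a point of norm less than $r(\xi)$, and $|\Psi(p_0,y,\xi)|\ge\varepsilon$ for all $y\in K$ with $|y|=r(\xi)$.

In [9] it is assumed only that $\Phi(p_0,\xi)$ is nonempty and bounded. By compactness, this gives such $r$ and $\varepsilon$ for each $\xi$ separately. Thus (A4) is a uniform version of that assumption and follows from it when $\Xi$ is finite. Under (A0) it also holds whenever $K$ is bounded.

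Stability results like the next lemma are usually proved by degree theory or the mountain pass theorem [6, 8]. We combine the regularization studied in [7] with a connectedness argument.

**Lemma 3.5.** *Assume (A0), (A2) and (A4). If $L_G|p-p_0|<\varepsilon$, then $\Phi(p,\xi)$ is nonempty and lies in $\{|y|<r(\xi)\}$.*

*Proof.* Fix $\xi$. Put $H=G(p_0)+F$ and $q=G(p)-G(p_0)$, so that $|q|<\varepsilon$. Choose $a\in\Phi(p_0)$ with $|a|<r$.

Let $R>r$ and $\lambda>0$. By Brouwer's theorem, (A0), and (2.1) applied to $H+\lambda I$, the set $\mathrm{SOL}(K_R,u+H+\lambda I)$ is a single point $s_\lambda(u)$. The map $s_\lambda$ has closed graph and takes values in a compact set, so it is continuous.

Let $U=\{u:|u|<\varepsilon-\lambda r\}$. Suppose that $u\in U$ and that $y=s_\lambda(u)$ has norm $r$. Then $y$ is a solution on $K$, and nonexpansiveness of $P_K$ gives $|\Psi(p_0,y)|\le|u|+\lambda r<\varepsilon$. This contradicts (A4). For small $\lambda$ we have $-\lambda a\in U$ and $s_\lambda(-\lambda a)=a$. Since $U$ is connected, $|s_\lambda|<r$ on $U$.

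For small $\lambda$ we also have $q\in U$, and any cluster point of $s_\lambda(q)$ as $\lambda\downarrow0$ belongs to $\Phi(p)$. Finally, let $b\in\Phi(p)$. Take $R>\max\{r,|b|\}$, and take $\lambda$ so small that also $q-\lambda b\in U$. Then $b=s_\lambda(q-\lambda b)$, so $|b|<r$. □

Let $\mathcal H(p)$ be the set of vectors $f(p)+\mathbb E[B(p,\xi)y(\xi)]$, where $y$ ranges over the integrable selections of $\Phi(p,\cdot)$. The next proof follows the classical polygon method for differential inclusions [1].

**Theorem 3.6.** *Assume (A0) and (A2)–(A4), and suppose that the sets $\Phi(p,\xi)$ are convex, as they are for monotone $F(\xi,\cdot)$. Then there are $T_0,\delta_0>0$ such that $\Phi(\cdot,\xi)$ and $\mathcal H$ are upper semicontinuous with nonempty compact values on $D=[0,T_0]\times\{|x-x_0|\le\delta_0\}$, and (1.1) has a weak solution on $[0,T_0]$.*

*Proof.* Choose $T_0\le T$ and $\delta_0$ with $L_G(T_0+\delta_0)<\varepsilon$. On $D$, the map $\Phi(\cdot,\xi)$ has closed graph, and by Lemma 3.5 it has nonempty values bounded by $r(\xi)$. It is therefore upper semicontinuous. A measurable map with nonempty closed values has a measurable selection (Kuratowski–Ryll-Nardzewski). So $\mathcal H$ has nonempty values, bounded by $M_0=\max_D|f|+B_s\mathbb Er$. Decrease $T_0$ so that $M_0T_0\le\delta_0$.

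Divide $[0,T_0]$ into $k$ equal intervals and construct a polygon $x_k$ starting at $x_0$. On the interval beginning at $t_i$, put $p_k(t)=(t_i,x_k(t_i))$, let $y_k(t,\cdot)$ be a fixed measurable selection of $\Phi(p_k(t),\cdot)$, and set
$$\dot x_k=f(p_k)+\mathbb E[B(p_k,\xi)y_k].$$
Then $|\dot x_k|\le M_0$, so the graph of $x_k$ stays in $D$, and $|y_k|\le r(\xi)$. By the Arzelà–Ascoli and Dunford–Pettis theorems, a subsequence satisfies $x_k\to x$ uniformly and $y_k\to y$ weakly in $L^1([0,T_0]\times\Xi)$. Since $p_k(t)\to p(t):=(t,x(t))$ uniformly, (A3) lets us pass to the limit in the integrated equation.

By Mazur's lemma, some convex combinations of the tails of $(y_k)$ converge to $y$ a.e. For fixed $(t,\xi)$ and $\delta>0$, upper semicontinuity places $y_k(t,\xi)$ in the $\delta$-neighbourhood of $\Phi(p(t),\xi)$ for all large $k$. This neighbourhood is convex, so $y(t,\xi)\in\Phi(p(t),\xi)$ a.e. Setting $y=0$ on the exceptional null set gives $|y|\le r$ everywhere. Thus $y\in\mathcal Y$, and $(x,y)$ is a weak solution.

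The same limit argument in $L^1(\Xi)$, without the variable $t$, shows that $\mathcal H$ has closed graph. Since $\mathcal H$ is bounded, it is upper semicontinuous with compact values. □

**Example 3.7.** Each of the following problems satisfies the hypotheses of [9, Theorem 3.7] and has no weak solution on any interval $[0,T_0]$. In both, $T=1$, $x_0=0$ and $f=0$.

(a) *Condition (A4) cannot be omitted.* Let $\xi$ be uniform on $(0,1)$, $K=[0,\infty)$, $F=0$, $B=1$ and $G=\xi-t$. All solution sets are convex and $\Phi(p_0,\xi)=\{0\}$, but $\Phi(t,x,\xi)$ is empty whenever $\xi<t$.

(b) *Convexity cannot be omitted, even without randomness.* On $[0,1]^2$ define $g(t,u)=\operatorname{dist}(1-t,u\mathbb Z)$ for $u>0$, and $g(t,0)=0$. This function is continuous, since $0\le g\le u/2$. Take $n=2$, $K=[-1,1]\times[0,1]^3$, $By=(y_1,y_2)$, and
$$G=(x_1,\,0,\,-t,\,-x_2),\qquad F(y)=\big(-g(y_3,y_4),\ y_2+y_1^2-1,\ y_3,\ y_4\big).$$
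To verify (A0), use the first index in the order $3,4,1,2$ at which $y$ and $y'$ differ. Condition (A4) holds because $K$ is compact.

A weak solution would satisfy $0\le x_2\le t$ and, for a.e. $t$,
$$y_3=t,\qquad y_4=x_2,\qquad\dot x_1=y_1,\qquad\dot x_2=y_2=1-y_1^2.$$
Moreover, $y_1=-\operatorname{sign}(x_1-g(t,x_2))$ wherever $x_1\neq g(t,x_2)$.

The set where $x_2>0$ and $x_1=g(t,x_2)$ is covered by the sets $\{x_1=\pm(1-t-jx_2)\}$, $j=0,1,2,\dots$ An absolutely continuous function has zero derivative a.e. on its zero set, so on each of these sets $|y_1|=1+j\dot x_2\ge1$ a.e. Hence $|y_1|=1$ and $\dot x_2=0$ a.e. on $\{x_2>0\}$, which forces $x_2\equiv0$. Then $x_1\dot x_1=-|x_1|$, so $x_1\equiv0$ and $y_1=0$ a.e. This gives $\dot x_2=1$, a contradiction.

## 4. Discrete approximation

Throughout this section we assume (A1)–(A3) and $\mathbb E\kappa<\infty$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$.

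### 4.1. Convergence analysis of the sample averages

For compact $D\subseteq Q$ put
$$\Gamma^v(p)=\frac1v\sum_{l=1}^vB(p,\xi_l)\bar y(p,\xi_l),\qquad\kappa_v=\frac1v\sum_{l=1}^v\kappa(\xi_l),\qquad\Delta_v(D)=\max_D|\Gamma^v-\Gamma|.$$

**Lemma 4.1.** *Let $D\subseteq Q$ be compact and let $\varepsilon>0$. Almost surely, only finitely many of the events*
$$A_v=\{\kappa_v>2\mathbb E\kappa\}\cup\{\Delta_v(D)\ge\varepsilon\}$$
*occur. If $\mathbb Ee^{\tau\kappa}<\infty$ for some $\tau>0$, then $\mathbb P(A_v)\le\ell e^{-\rho v}$ with $\ell,\rho>0$ independent of $v$.*

*Proof.* If $\kappa_v\le2\mathbb E\kappa$, then by (3.2) the function $\Gamma^v-\Gamma$ is Lipschitz on $D$ with constant $\Lambda=3\,\mathbb E\kappa\,\max_Dc$. For a finite $\varepsilon/(2\Lambda)$-net $S\subseteq D$, it follows that
$$A_v\subseteq\{\kappa_v>2\mathbb E\kappa\}\cup\bigcup_{p\in S}\{|\Gamma^v(p)-\Gamma(p)|\ge\varepsilon/2\}.$$
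Each of these finitely many events is a deviation of an i.i.d. average from its mean. By (3.1), the summands are bounded by constant multiples of $\kappa(\xi_l)$. Apply the strong law for the first assertion and Chernoff's bound for the second. □

### 4.2. Convergence analysis of the approximate trajectories

The sample average approximation is (1.1) with the law of $\xi$ replaced by the empirical law of $\xi_1,\dots,\xi_v$. By Theorem 3.2 it has a unique trajectory $x^v$, which solves
$$\dot x^v=f(t,x^v)+\Gamma^v(t,x^v),\qquad x^v(0)=x_0.$$

For time-stepping, fix $\theta\in[0,1]$ and a step $h>0$ with $T/h\in\mathbb N$, and put $t_i=ih$. The scheme of [9] is

$$
\begin{aligned}
x_{i+1}&=x_i+h\big[f(t_{i+1},\theta x_i+(1-\theta)x_{i+1})+\phi_i\big],\\
\phi_i&=\frac1v\sum_{l=1}^vB(t_i,x_i,\xi_l)\,\bar y(t_{i+1},x_{i+1},\xi_l).
\end{aligned}\tag{4.1}
$$

Let $x^{v,h}$ be the piecewise linear interpolant of the $x_i$, and let $\phi^{v,h}=\phi_i$ on $(t_i,t_{i+1}]$. We include the sample average approximation as the case $h=0$, with $x^{v,0}=x^v$ and $\phi^{v,0}(t)=\Gamma^v(t,x^v(t))$.

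Put $p^*(t)=(t,x^*(t))$, $\phi^*(t)=\Gamma(p^*(t))$ and $\Delta_v^*=\Delta_v(p^*([0,T]))$. Define the deterministic constants
$$M=1+\|\dot x^*\|,\qquad L=L_f+2\,\mathbb E\kappa\,\max_tc(p^*(t)).$$

**Proposition 4.2.** *If $\kappa_v\le2\mathbb E\kappa$ and $0\le h\le1/(2L)$, then $x^{v,h}$ exists, is unique, and satisfies*

$$
\max\big\{L\|x^{v,h}-x^*\|,\ \|\phi^{v,h}-\phi^*\|\big\}\le2e^{2LT}\big(\Delta_v^*+LMh\big).\tag{4.2}
$$

*Proof.* For $h>0$, (3.1) shows that the right side of (4.1) is Lipschitz in $x_{i+1}$ with constant $h(L_f+B_s\kappa_v)\le hL\le\frac12$. So each step has a unique solution.

Write $z=x^{v,h}$. Let $t^+$ be the least grid point not below $t$, with $t^+=t$ if $h=0$. Put
$$d(t)=Mh+\max_{0\le s\le t^+}|z(s)-x^*(s)|,\qquad w(t)=\Delta_v^*+L\,d(t).$$

For $t\in(t_i,t_{i+1}]$ and $j\in\{i,i+1\}$ we have $|t_j-t|\le h$ and $|x_j-x^*(t)|\le d(t)-h$. Hence the three points at which (4.1) evaluates $f$, $B$ and $\bar y$ lie within $d(t)$ of $p^*(t)$. For $h=0$ the same is true of $(t,z(t))$. Averaging (3.2) over the sample with $p=p^*(t)$ gives
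$$|\phi^{v,h}(t)-\Gamma^v(p^*(t))|\le(L-L_f)\,d(t).$$
Therefore $|\phi^{v,h}-\phi^*|\le w-L_fd$, and so $|\dot z-\dot x^*|\le w$ a.e.

Integrate the last inequality. Since $w$ is constant on $[t,t^+]$ and $Lh\le\frac12$,
$$w(t)\le\Delta_v^*+LMh+L\int_0^{t^+}w\;\le\;\Delta_v^*+LMh+L\int_0^tw+\tfrac12w(t).$$
The function $w$ is bounded and nondecreasing, so Gronwall's inequality gives $w(t)\le2e^{2Lt}(\Delta_v^*+LMh)$. Both terms on the left of (4.2) are at most $w(T)$. □

**Theorem 4.3.** *Assume (A1)–(A3) and $\mathbb E\kappa<\infty$, and let $x^*$ be the classical trajectory of Theorem 3.2.*

*(i) Almost surely, $x^{v,h}$ is uniquely defined for all large $v$ and all steps $0\le h\le1/(2L)$, and*
$$x^{v,h}\to x^*,\qquad\phi^{v,h}\to\phi^*$$
*uniformly as $v\to\infty$ and $h\to0$ in any manner. This includes the sample average case $h=0$.*

*(ii) Suppose also that $\mathbb Ee^{\tau\kappa}<\infty$ for some $\tau>0$. For every $\varepsilon>0$ and every compact $X\subseteq\mathbb R^n$ there are $\ell,\rho>0$ such that, for all $v$,*
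$$\mathbb P\Big\{\sup_{[0,T]\times X}|\Gamma^v-\Gamma|\ge\varepsilon\Big\}\le\ell e^{-\rho v},\qquad\mathbb P\{\|x^v-x^*\|\ge\varepsilon\}\le\ell e^{-\rho v}.$$

*Proof.* Apply Lemma 4.1 with $D=p^*([0,T])$ and $\varepsilon=1,\frac12,\frac13,\dots$ Almost surely, $\kappa_v\le2\mathbb E\kappa$ for all large $v$ and $\Delta_v^*\to0$. Proposition 4.2 now gives (i).

The first bound in (ii) is Lemma 4.1 with $D=[0,T]\times X$. For the second, (4.2) with $h=0$ gives
$$\{\|x^v-x^*\|\ge\varepsilon\}\subseteq\{\kappa_v>2\mathbb E\kappa\}\cup\{\Delta_v^*\ge\tfrac12Le^{-2LT}\varepsilon\},$$
and Lemma 4.1 applies again. □

Part (i) contains the conclusions of [9, Theorems 4.3 and 4.6], together with the strong convergence of $\phi^{v,h}$ that is assumed there. Part (ii) gives both exponential bounds of [9, Theorem 4.4].

## References

[1] J.P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*, Springer, Berlin, 1984.

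[2] X. Chen, J. Guo, X. Guo and G. Wang, *Stability of differential stochastic variational inequalities with history-dependent responses and transfer learning*, arXiv:2608.06923, 2026.

[3] X. Chen, J. Guo and S. Lee, *Discrete approximation of differential two-stage stochastic linear complementarity problems*, arXiv:2611.16501, 2026.

[4] X. Chen and J. Shen, *Dynamic stochastic variational inequalities and convergence of discrete approximation*, SIAM J. Optim. **32** (4), 2909–2937, 2022.

[5] X. Chen and Z. Wang, *Convergence of regularized time-stepping methods for differential variational inequalities*, SIAM J. Optim. **23** (3), 1647–1671, 2013.

[6] F. Facchinei, *Structural and stability properties of $P_0$ nonlinear complementarity problems*, Math. Oper. Res. **23** (3), 735–745, 1998.

[7] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim. **37** (4), 1150–1161, 1999.

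[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] F. Guan, V.T. Nguyen and Z. Peng, *Existence and convergence for stochastic differential variational inequalities*, Hacet. J. Math. Stat. **52** (6), 1461–1479, 2023.

[10] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115**, 271–310, 1966.

[11] J. Luo, X. Wang and Y. Zhao, *Convergence of discrete approximation for differential linear stochastic complementarity systems*, Numer. Algorithms **87** (1), 223–262, 2021.

[12] J.S. Pang and D.E. Stewart, *Differential variational inequalities*, Math. Program. **113** (2), 345–424, 2008.

[13] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[14] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. **1464**, 165–251, Springer, Berlin, 1991.
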